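\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\q}{{\bm q}}
\newcommand{\nC}{n_{\mathrm C}}
\newcommand{\nQ}{n_{\mathrm Q}}

\begin{document}

\title{Exact Asymptotics of Min-Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-entropy measures how hard a classical or quantum source is to predict. The number of samples needed to estimate it in dimension $d$, with additive error $\eps$ and failure probability $\delta$, was recently determined up to constant factors. We determine it up to a factor $1+o(1)$ as $d\to\infty$, in both the classical and the quantum case. Our formulas are uniform over all bounded $\eps$ and all $\delta$ below any fixed constant less than $1/2$. In particular, the quantum problem has a sharp threshold at $d^2/(e^{2\eps}-1)^2$ copies: slightly below it no estimator succeeds with probability more than $1/2+o(1)$, and slightly above it the failure probability can be made exponentially small in $d$. The previously known estimator needs more than sixteen times as many copies. Ours attains the threshold by using the whole Young diagram to correct the bias of its first row.
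\end{abstract}

\section{Introduction}

For a probability distribution $p$ on $[d]=\{1,\dots,d\}$, the min-entropy
\[
\mathrm H_\infty(p)=-\log\max_{i}p_i
\]
measures the difficulty of guessing a sample in one attempt. (Logarithms are natural.) It controls how much randomness can be extracted from a source \cite{ILL89}, and estimating it is part of the validation of random bit generators \cite{TBK18}.

Adibi and Krysta \cite{AK26} showed that $O(d\log(d/\delta)/\eps^2)$ samples suffice for additive error $\eps$ and failure probability $\delta$, and that $\Omega(d\log d)$ are necessary. Wang \cite{Wan26a} then proved that the upper bound has the right order in all three parameters, with leading constant between $1/16$ and $12$. We find the asymptotic value itself. Put $\Delta=e^{2\eps}-1$, and for $g,\beta\ge0$ and $\sigma>0$ define
\begin{equation}\label{eq:K}
K_g(\sigma,\beta)=\int_\sigma^\beta(\tau-\sigma)\Bigl(1-\frac{g}{\sigma\tau}\Bigr)_+\frac{\mathrm d\tau}{1+\Delta\tau}\ \ge 0 .
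\end{equation}
The classical answer involves only $g=0$, where $\Delta^2K_0(\sigma,\beta)$ is the relative entropy of $\Poi(1+\sigma\Delta)$ with respect to $\Poi(1+\beta\Delta)$. Throughout, $\eps_0<\infty$ and $\delta_0<1/2$ are arbitrary constants.

\begin{theorem}[Exact classical sample complexity]\label{thm:C}
As $d\to\infty$, uniformly over $\eps\in(0,\eps_0]$ and $\delta\in(0,\delta_0]$, the least number of samples from which $\mathrm H_\infty(p)$ can be estimated with error at most $\eps$ and failure probability at most $\delta$, for every $p$ on $[d]$, is $(1+o(1))\nC$, where
\[
\nC=\frac{d}{\Delta^2}\,\min_{0<\sigma<1}\max\left\{\frac{\log(d/\delta)}{K_0(\sigma,0)},\ \frac{\log(1/\delta)}{K_0(\sigma,1)}\right\}.
\]
If also $\eps\to0$, then $\nC\sim\frac{d}{2\eps^2}\bigl(\sqrt{\log(d/\delta)}+\sqrt{\log(1/\delta)}\bigr)^2$.
\end{theorem}

Our main result concerns quantum states. The min-entropy of a density operator $\rho$ is
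\[
\mathrm S_\infty(\rho)=-\log\|\rho\|_\infty ,
\]
which governs, for example, deterministic entanglement concentration \cite{MK01}. An estimator using $O(d^2/\eps^2)$ copies follows from work of O'Donnell and Wright \cite{OW17}; see also \cite{WZ25}. Using a lemma from \cite{Wan26b}, Wang \cite{Wan26a} established the order $(d^2+d\log(1/\delta))/\eps^2$. For $\delta=1/3$, his bounds place the coefficient of $d^2/\eps^2$ between $1/512$ and $128$. The exact answer is expressed through
\[
\Gamma(g)=\max_{0<\sigma<1}\min\{K_g(\sigma,0),K_g(\sigma,1)\}.
\]

\begin{theorem}[Exact quantum sample complexity]\label{thm:Q}
As $d\to\infty$, uniformly over $\eps\in(0,\eps_0]$ and $\delta\in(0,\delta_0]$, the least number of copies from which $\mathrm S_\infty(\rho)$ can be estimated with error at most $\eps$ and failure probability at most $\delta$, for every $d$-dimensional $\rho$, is $(1+o(1))\nQ$, where
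\[
\nQ=\frac{d^2}{g_\star\Delta^2}\qquad\text{and $g_\star\in(0,1)$ is the unique solution of}\qquad
\frac{\Gamma(g_\star)}{g_\star}=\frac{\log(1/\delta)}{d}.
\]
In particular, $\nQ\sim d^2/(e^{2\eps}-1)^2$ if $\log(1/\delta)=o(d)$, and $\nQ\sim\nC$ if $\log(1/\delta)/d\to\infty$.
\end{theorem}

Theorem~\ref{thm:Q} has three consequences that bounds up to constant factors cannot show.
\begin{itemize}
\item \emph{There is a sharp threshold.} Fix $\eta>0$. With $(1-\eta)d^2/\Delta^2$ copies, every estimator has worst-case success probability at most $1/2+o(1)$. With $(1+\eta)d^2/\Delta^2$ copies, success probability $1-e^{-\Omega(d)}$ is achievable. As $\eps\to0$, the threshold is asymptotic to $d^2/(4\eps^2)$.
\item \emph{At very high confidence, quantum states cost no more than distributions.} When $\delta=e^{-\omega(d)}$, the two sample complexities agree even in the leading constant.
\item \emph{The known estimator is suboptimal.} The estimator in \cite{Wan26a} is $-\log(\Lambda_1/m)$, where $\Lambda_1$ is the first row returned by weak Schur sampling on $m$ copies. On the maximally mixed state with $m=\Theta(d^2)$, we have $\Lambda_1=m/d+(2+o(1))\sqrt m$ in probability \cite{Joh01}. For fixed $\eps$ and $\delta$, that estimator therefore needs at least $(4-o(1))d^2/(e^\eps-1)^2$ copies, which is $4(e^\eps+1)^2>16$ times the optimum.
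\end{itemize}

\begin{remark}[Scope]
Both upper bounds hold in any finite dimension, provided the min-entropy is promised to be at most $\log d$. We do not give a rate for the $o(1)$ terms.
\end{remark}

\begin{remark}[Related techniques]
Theorem~\ref{thm:C} uses standard tools and the one-heavy-symbol instance of \cite{AK26,Wan26a}. For constant $\delta$ it is close to known results on sparse and sup-norm testing of counts \cite{AW15,KCG24}.

The threshold in Theorem~\ref{thm:Q} is a statistical counterpart of the transitions found by Baik and Rains \cite{BR00} and by Baik, Ben Arous and P\'ech\'e \cite{BBP05}. Our tail bounds start from an identity of Rains \cite{Rai00}, which was used for tail estimates in last-passage percolation in \cite{EJS20,EGO22}. Below the threshold we combine moment matching (see, e.g., \cite{WY16}) with a Gaussian limit for likelihood ratios. This limit is analogous to the one for spiked covariance matrices in \cite{OMH13} and is related to the central limit theorem in \cite{Mel10}. Its proof uses an orthogonal expansion in the spirit of \cite{OW21} and the recurrence-coefficient viewpoint of \cite{BD17}.
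\end{remark}

\begin{remark}[Conventions]\label{rem:conv}
Write $L=\log(1/\delta)$. By \eqref{eq:K}, $K_g(\sigma,\beta)$ is jointly continuous in $(g,\Delta,\sigma,\beta)$, including at $\Delta=0$. It is nonincreasing in $g$ and at most $(\sigma-\beta)^2/2$, with equality when $g=\Delta=0$. For $\sigma\in(0,1)$, we have $K_g(\sigma,0)>0$ exactly when $\sigma^2>g$, and then also $K_g(\sigma,1)>0$. Hence $\Gamma$ is jointly continuous in $(g,\Delta)$, nonincreasing in $g$, at most $1/8$, and positive exactly when $g<1$. These facts give the existence and uniqueness of $g_\star$ and the special cases stated in the two theorems.

A failure of uniformity would produce a sequence of counterexamples $(d,\eps,\delta)$ with $d\to\infty$. It therefore suffices to argue along such sequences, and we may pass to a subsequence on which any given bounded parameter converges. A bar denotes the limit of a parameter. The functions $\bar K$ and $\bar\Gamma$ are $K$ and $\Gamma$ with $\bar\Delta$ in place of $\Delta$.
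\end{remark}

\section{Classical Min-Entropy Estimation}

Let $\sigma_\star$ be the minimizer in Theorem~\ref{thm:C}, with limit $\bar\sigma$, and let $W_\star=\nC\Delta^2/d$. On $(0,1)$, the function $K_0(\cdot,0)$ increases strictly from $0$ and $K_0(\cdot,1)$ decreases strictly to $0$. So the two ratios agree at $\sigma_\star$:
\begin{equation}\label{eq:balance}
W_\star K_0(\sigma_\star,0)=L+\log d,\qquad W_\star K_0(\sigma_\star,1)=L .
\end{equation}
In particular $K_0(\sigma_\star,0)\ge K_0(\sigma_\star,1)$. Thus $\bar\sigma>0$ and $W_\star=\Theta(L+\log d)\to\infty$.

\subsection{Upper Bounds}

Let $N_i$ count the occurrences of $i$ among $m$ samples. For a parameter $\sigma\in(0,1)$, put $r=1+\sigma\Delta$ and
\[
\widehat H=-\eps-\log\max\Bigl\{\frac1d,\ \max_i\frac{N_i}{rm}\Bigr\}.
\]

\begin{theorem}\label{thm:Cup}
Fix $\eta>0$ and let $m=\lceil(1+\eta)\nC\rceil$. For large $d$ and a suitable $\sigma$, we have $\Pr[|\widehat H-\mathrm H_\infty(p)|>\eps]\le\delta$ whenever $\max_ip_i\ge1/d$.
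\end{theorem}

The theorem comes from a finite-sample bound.

\begin{proposition}\label{prop:Cup}
Let $W=m\Delta^2/d$. If $\sigma W\ge\Delta$ and $\max_ip_i\ge1/d$, then
\[
\Pr[|\widehat H-\mathrm H_\infty(p)|>\eps]\le d\,e^{-WK_0(\sigma,0)}+e^{-WK_0(\sigma,1)} .
\]
\end{proposition}

\begin{proof}
Let $\kl(x,y)=x\log(x/y)-x+y$. For a binomial variable with mean $y$, the Chernoff bound $e^{-\kl(x,y)}$ applies to the upper tail at $x\ge y$ and to the lower tail at $x\le y$. Put $a=m/d$ and $b=m\max_ip_i\ge a$. The estimate is correct if $\max\{a,\max_iN_i/r\}$ lies in $[b/(1+\Delta),b]$.

Since $rb-b\ge\sigma W/\Delta\ge1$, the function $y\mapsto e^{-\kl(rb,y)}/y$ is increasing on $(0,b]$. The upper endpoint is therefore exceeded with probability at most
\[
\sum_ie^{-\kl(rb,mp_i)}\le\frac mb\,e^{-\kl(rb,b)}\le d\,e^{-a\kl(r,1)}=d\,e^{-WK_0(\sigma,0)}.
\]
Falling below the lower endpoint requires that $b>(1+\Delta)a$ and that the most likely symbol occur fewer than $rb/(1+\Delta)$ times. This has probability at most
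\[
\exp\Bigl(-\frac{b}{1+\Delta}\kl(r,1+\Delta)\Bigr)\le e^{-WK_0(\sigma,1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Cup}]
Fix $\sigma\in(0,\bar\sigma)$ with $(1+\eta)\bar K_0(\sigma,0)>\bar K_0(\bar\sigma,0)$. We also have $\bar K_0(\sigma,1)>\bar K_0(\bar\sigma,1)$. By \eqref{eq:balance}, each term in Proposition~\ref{prop:Cup} is at most $\delta e^{-\Omega(W_\star)}$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:Clow}
Fix $\eta\in(0,1)$. For large $d$, no estimator using $m\le(1-\eta)\nC$ samples achieves error $\eps$ with failure probability at most $\delta$ for all distributions on $[d]$.
\end{theorem}

\begin{proof}
Suppose that one does. Fix $1-\eta<t<t'<1$, and put $n=t\nC$, $a=n/d$ and $W=a\Delta^2=tW_\star$. Let $P_{\beta,j}$ be the law of $d$ independent Poisson counts, the $j$th with mean $a(1+\beta\Delta)$ and the others with mean $a$. Let $P_\beta$ be the average of these laws over $j$.

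For a constant $\beta>1$ and large $d$, the normalized mean vectors of $P_0$ and $P_{\beta,j}$ differ in min-entropy by $\log\frac{1+\beta\Delta}{1+\beta\Delta/d}>2\eps$. List the counted symbols in random order and run the estimator on the first $m$ of them. Fewer than $m$ are available with probability $e^{-\Omega(n)}=o(\delta)$, because $n=\Omega(dL)$. We obtain a test $\phi$ with values in $[0,1]$ such that
\begin{equation}\label{eq:Ctest}
\E_0[\phi]\le(1+o(1))\delta,\qquad \E_{\beta,j}[1-\phi]\le(1+o(1))\delta\quad\text{for all }j.
\end{equation}
For bounded $\sigma>0$ and $\beta\ge0$, the variable $\log(P_{\sigma,j}/P_{\beta,j})$ has mean $WK_0(\sigma,\beta)$ and variance $O(W)$ under $P_{\sigma,j}$. It is therefore within $o(W)$ of its mean with probability $1-o(1)$.

\emph{Case $\bar\sigma=1$.} By \eqref{eq:balance}, $W_\star\bar K_0(1,0)\sim\log d$. Choose $\beta>1$ with $t\bar K_0(\beta,0)<t'\bar K_0(1,0)$. Then $R_j=P_{\beta,j}/P_0$ satisfies $P_{\beta,j}[R_j\le d^{t'}]\to1$. Under $P_0$ the $R_j$ are independent, so $\frac1d\sum_jR_j\mathbf 1_{\{R_j\le d^{t'}\}}$ has mean $1-o(1)$ and variance at most $d^{t'-1}$. The discarded part has mean $o(1)$. Hence $\E_0|P_\beta/P_0-1|\to0$, which contradicts \eqref{eq:Ctest} since $\delta_0<1/2$.

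\emph{Case $\bar\sigma<1$.} Now $L=\Theta(W)\to\infty$. Take $\sigma=\sigma_\star$ and $R_j=P_{\sigma,j}/P_0$, and choose $\beta>1$ with $t\bar K_0(\bar\sigma,\beta)<t'\bar K_0(\bar\sigma,1)$. Under $P_{\sigma,j}$, \eqref{eq:balance} gives $\log(R_j/d)\le tL+o(L)$ with probability $1-o(1)$, while $\frac1d\sum_{i\ne j}R_i$ has mean less than $1$. So, with probability $1-o(1)$ under $P_{\sigma,j}$, both $P_\sigma/P_0$ and $P_{\sigma,j}/P_{\beta,j}$ are at most $e^{t'L}$. Then \eqref{eq:Ctest} yields the contradiction
\[
1=\E_\sigma[\phi]+\frac1d\sum_j\E_{\sigma,j}[1-\phi]\le3\delta e^{t'L}+o(1)=o(1).\qedhere
\]
\end{proof}

Theorems~\ref{thm:Cup} and~\ref{thm:Clow} together prove Theorem~\ref{thm:C}.

\section{Quantum Min-Entropy Estimation}

\subsection{Upper Bounds}

The only measurement we make is weak Schur sampling \cite{CHW07}, on a Poisson number of copies. See \cite[Section 2]{OW21} for this measurement and \cite[Chapter I]{Mac95} for the identities on symmetric functions used below.

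\begin{definition}[Poissonized weak Schur sampling]
Weak Schur sampling measures $\rho^{\otimes N}$ with the isotypic projectors $\Pi_\lambda$, $\lambda\vdash N$, of Schur--Weyl duality. If $\rho$ has spectrum $p$, outcome $\lambda$ has probability $f^\lambda s_\lambda(p)$, where $f^\lambda$ counts standard Young tableaux and $s_\lambda$ is the Schur polynomial. For $N\sim\Poi(n)$, the outcome $\Lambda$ therefore has law
\[
\PP_\q(\lambda)=e^{-|\q|}\,\omega(\lambda)\,s_\lambda(\q),\qquad \omega(\lambda)=\frac{f^\lambda}{|\lambda|!},
\]
where $\q=np$ and $|\q|=\sum_iq_i$. We call any finite nonnegative vector $\q$ a vector of \emph{rates}.
\end{definition}

Write $S_k=\Lambda_1+\dots+\Lambda_k$. We use three standard facts.
\begin{enumerate}
\item[(F1)] Form a word by letting each letter $i$ arrive according to an independent Poisson process of rate $q_i$ on $(0,1]$. By the RSK correspondence and Greene's theorem \cite{Gre74}, $S_k$ is distributed as the largest total length of $k$ disjoint nondecreasing subsequences of this word. This holds for any ordering of the letters. In particular, $\Lambda_1$ is stochastically increasing in each rate and dominates $\Poi(\max\q)$.
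\item[(F2)] For $t>0$, we have $\Pr[|S_k-\E S_k|\ge t]\le2\exp\bigl(-t^2/(2\E S_k+t)\bigr)$. Indeed, \cite{BLM00} proves this bound for the length of the longest subsequence of independent symbols that has a given hereditary property. Being a union of $k$ nondecreasing subsequences without blanks is hereditary. Apply the bound to $N$ symbols, each equal to $i$ with probability $q_i/N$ and blank otherwise, and let $N\to\infty$.
\item[(F3)] A sample $\lambda$ of $\PP_\q$ can be turned into a sample $\mu$ of $\PP_{(u,\q)}$ without knowing $\q$. Choose $\mu$ with probability $e^{-u}u^{|\mu|-|\lambda|}\omega(\mu)/\omega(\lambda)$ among the diagrams obtained from $\lambda$ by adding a horizontal strip. These probabilities sum to $1$ by Pieri's rule, since $\omega(\lambda)$ is the exponential specialization of $s_\lambda$. The law of $\mu$ follows from the branching rule. We call this \emph{planting} a letter of rate $u$.
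\end{enumerate}

For $u>\max\q$, define
\[
M_\q(u)=u+\sum_i\frac{q_i}{u-q_i}.
\]
Lemma~\ref{lem:loc} below shows that a rate $u$ well above the rates $\q$ produces a first row of length about $M_\q(u)$. Near the threshold, the bias $M_\q(u)-u$ can be of the same order as the required accuracy, and it depends on the unknown spectrum. We estimate it by planting letters.

The estimator has constant parameters $\sigma,\zeta\in(0,1)$. For each $\theta$ in the grid $\{\frac nd(1+\zeta\Delta)^j:j\ge0\}$, put
\begin{equation}\label{eq:thr}
h=\theta\Delta,\qquad z=\theta+\sigma h,\qquad x_\theta=M_{\q\wedge\theta}(z),
\end{equation}
where $\q\wedge\theta$ has entries $\min\{q_i,\theta\}$. Proposition~\ref{prop:bulk} will compute an estimate $\hat x_\theta$ of $x_\theta$ from $\Lambda$. Call $\theta$ \emph{accepted} if $\Lambda_1\le\hat x_\theta$, let $\hat\theta$ be the smallest accepted grid point, and output
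\[
\widehat S=-\eps-\log\frac{\hat\theta}{(1+\zeta\Delta)n}.
\]
The output is arbitrary if no grid point up to $(1+\zeta\Delta)n$ is accepted, or if $N$ exceeds the number of available copies.

\begin{theorem}\label{thm:Qup}
Fix $\eta>0$. For large $d$ and suitable parameters, $\widehat S$ uses at most $(1+\eta)\nQ$ copies and satisfies $\Pr[|\widehat S-\mathrm S_\infty(\rho)|>\eps]\le\delta$ whenever $\|\rho\|_\infty\ge1/d$.
\end{theorem}

The analysis has two parts: sharp bounds on both tails of $\Lambda_1$, and the construction of $\hat x_\theta$. We begin with the tails.

\begin{lemma}[{Special case of \cite[Theorem 3.2]{Rai00}}]\label{lem:rains}
Let $u,z>\max\q$. Add to the word in \textup{(F1)} a smallest letter $0$ of rate $u$. Prepend the block $1^{Z_1}2^{Z_2}\cdots$, where the $Z_i$ are independent and $\Pr[Z_i=j]=(1-q_i/z)(q_i/z)^j$ for $j\ge0$. The length $G$ of the longest nondecreasing subsequence satisfies
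\[
\E\bigl[(z/u)^G\bigr]=e^{z-u}\prod_i\frac{1-q_i/z}{1-q_i/u}=\exp\int_u^zM_\q(y)\frac{\mathrm dy}{y}.
\]
\end{lemma}

\begin{proof}
For completeness we adapt the argument of \cite{EJS20}. Let $G_i(t)$ be the optimal length using letters at most $i$ up to time $t$. Then $G_i-G_{i-1}$ is a queue started at $Z_i$, with arrivals at the occurrences of $i$ and services at the jumps of $G_{i-1}$. The jumps of $G_i$ are the arrivals together with the unused services.

Suppose that $z=u$ and that the jumps of $G_{i-1}$ form a Poisson process of rate $u$. The queue is then a stationary M/M/1 queue, and is reversible. Time reversal exchanges arrivals with used services and preserves unused services. So the jumps of $G_i$ also form a Poisson process of rate $u$. By induction, $G-\sum_iZ_i\sim\Poi(u)$.

For general $z$, the law of $(Z_i)$ has density $(u/z)^{\sum_iZ_i}\prod_i\frac{1-q_i/z}{1-q_i/u}$ with respect to the case $z=u$. The claim follows because $\E[(z/u)^{\Poi(u)}]=e^{z-u}$.
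\end{proof}

\begin{proposition}\label{prop:tails}
Let $\max\q<w<z<b$ and $x\in\mathbb R$, and put
\[
I=\int_w^z\bigl(x-M_\q(u)\bigr)\frac{\mathrm du}u,\qquad J=\int_z^b\bigl(M_\q(u)-x\bigr)\frac{\mathrm du}u .
\]
Then $\PP_\q[\Lambda_1\ge x]\le e^{-I}$. If $I>0$, then also $\PP_{(b,\q)}[\Lambda_1\le x]\le e^{-J}/(1-e^{-I})$.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:rains}, no nondecreasing subsequence uses both the prepended block and the letter $0$. Hence $G=\max\{G',G''\}$, where $G'$ is the optimum without the block and $G''$ is the optimum without the letter $0$. The law of $G''$ does not depend on $u$. Taking $u=w$, Markov's inequality gives $\Pr[G''\ge x]\le e^{-I}$. This implies the first claim by (F1).

Now take $u=b$. Markov's inequality gives $\Pr[G\le x]\le e^{-J}$. Both $G'$ and $G''$ are increasing functions of the independent Poisson processes and the $Z_i$. By the Harris--FKG inequality,
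\[
e^{-J}\ge\Pr[G'\le x]\Pr[G''\le x]\ge\Pr[G'\le x]\,(1-e^{-I}).
\]
Finally, $G'$ is distributed as $\Lambda_1$ under $\PP_{(b,\q)}$.
\end{proof}

\begin{lemma}\label{lem:loc}
Fix $c\in(0,1)$ and an integer $j\ge1$. Consider a sequence of triples $(\q,z,h)$ with $h>0$ and
\[
h^2/z\to\infty,\qquad z-\max\q\ge ch,\qquad|\q|\le(1-c)(z-\max\q)^2 .
\]
Let $\q'$ consist of $\q$ and $j$ further rates equal to $z$. Under $\PP_{\q'}$, we have $\Lambda_1=M_\q(z)+o(h)$ in probability.
\end{lemma}

\begin{proof}
There is a constant $c'>0$ such that $M_\q'(u)=1-\sum_iq_i/(u-q_i)^2$ lies in $[c',1]$ for all $u\ge z-c'h$. Fix $\xi\in(0,c'/2)$ and put $t=\xi h$.

For the lower bound we may assume $j=1$, by (F1). Apply Proposition~\ref{prop:tails} at the points $z-2t<z-t<z$, with $x=M_\q(z-t)\ge M_\q(z)-t$. Both $I$ and $J$ are at least $c't^2/(2z)\to\infty$.

For the upper bound, on $[z+t,z+2t]$ we eventually have $M_{\q'}\le M_\q(z)+2t+jz/t\le M_\q(z)+3t$. Apply Proposition~\ref{prop:tails} to $\q'$ on this interval, with $x=M_\q(z)+4t$. Then $I\ge t^2/(z+2t)\to\infty$.
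\end{proof}

We next construct $\hat x_\theta$. One planted letter would reveal a value of $M_\q$, but not with high enough confidence. We therefore plant many letters and average the rows that they create.

\begin{proposition}\label{prop:bulk}
Fix $\sigma,\xi\in(0,1)$ and $C\ge1$. Let $n\ge d^2/\Delta^2$ and $\theta\ge n/d$, and use the notation \eqref{eq:thr}. From $\Lambda$ and private randomness one can compute a number $\hat x_\theta\le\theta+(\sigma+1/\sigma)h$ with the following property. For large $d$, whenever $|\q|=n$ and $\max\q\le\theta+Ch$,
\[
\PP_\q\bigl[|\hat x_\theta-x_\theta|>\xi h\bigr]\le e^{-\theta\Delta^2}.
\]
\end{proposition}

\begin{proof}
We argue along an arbitrary sequence of admissible pairs $(\theta,\q)$. None of the constants chosen below depends on that sequence. Note that $n\le h^2$, $h=O(\theta)$ and $h^2/\theta=\theta\Delta^2\ge d$.

\emph{Step 1: planting.} Fix $y\ge C+3$ and an integer $k\ge1$, and put $u=\theta+yh$. Plant $k(k+1)$ letters of rate $u$, and let $S_k$ refer to the resulting diagram. We claim that
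\begin{equation}\label{eq:Sk}
S_k/k=M_\q(u)+o(h)\quad\text{in probability}.
\end{equation}
The upper bound follows from Lemma~\ref{lem:loc}, because $u-\max\q\ge3h$ and $S_k/k$ is at most the first row.

For the lower bound we exhibit $k$ disjoint subsequences. Since $\max\q=o(h^2)$, we can split the original letters greedily into blocks $B_1,\dots,B_k$, each of total rate at most $2h^2/k$. Split the planted letters into groups $U_1,\dots,U_{k+1}$ of size $k$, and order the alphabet as
\[
U_1<B_1<U_2<\dots<U_k<B_k<U_{k+1}.
\]
Divide $(0,1]$ into $2k$ equal slots. For $i\in[k]$, the $i$th subsequence consists of
\begin{itemize}
\item all occurrences of the $i$th letter of $U_1$ in slots $1,\dots,i$;
\item for each $j\in[k]$, a longest nondecreasing subsequence within slot $i+j$ that uses only $B_j$ and the $i$th letter of $U_j$;
\item all occurrences of the $i$th letter of $U_{k+1}$ in the slots after $i+k$.
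\end{itemize}
These subsequences are nondecreasing. They are disjoint because they use different planted letters and visit each block in different slots.

Restricting to one slot divides all rates by $2k$. The block $B_j$ then has total rate at most $h^2/k^2$, and the planted rate exceeds each of its rates by at least $3h/(2k)$. By Lemma~\ref{lem:loc}, the piece in slot $i+j$ has length
\[
\frac u{2k}+\sum_{l\in B_j}\frac{q_l}{u-q_l}+o(h)
\]
in probability. Each of the other $k$ slots contributes $u/(2k)+o(h)$, since $\sqrt u=o(h)$. So each subsequence has length $M_\q(u)+o(h)$, which proves \eqref{eq:Sk}.

\emph{Step 2: concentration.} Together, (F2) and \eqref{eq:Sk} show first that $\E S_k=O(\theta)$, and then that $\E S_k/k=M_\q(u)+o(h)$. Moreover, $M_\q(u)\le\theta+(y+1)h$. For any fixed $\xi'\in(0,1)$ and large $d$, (F2) therefore gives
\[
\Pr\bigl[|S_k/k-M_\q(u)|>\xi'h\bigr]\le2\exp(-ck\xi'^2\theta\Delta^2),
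\]
where $c>0$ depends only on $y$ and $\eps_0$. By choosing the constant $k$ large, we can thus estimate $M_\q(\theta+yh)$ within $\xi'h$, with failure probability at most $2e^{-2\theta\Delta^2}$.

\emph{Step 3: approximation.} Put $v_i=(q_i-\theta)/h\le C$. Then
\[
M_\q(\theta+yh)-(\theta+yh)=\frac1h\sum_i\frac{q_i}{y-v_i},\qquad x_\theta-z=\frac1h\sum_iq_if_\Delta(v_i),
\]
where
\[
f_\Delta(v)=\frac1{(1+\Delta v_+)(\sigma-\min\{v,0\})}.
\]
On $(-\infty,C]$, the function $f_\Delta$ converges uniformly to $f_{\bar\Delta}$, which is continuous and vanishes at $-\infty$.

Consider the uniformly closed span of the functions $v\mapsto1/(y-v)$ with $y\ge C+3$. Differentiating in $y$ shows that it contains every positive power of $1/(C+4-v)$. By the Weierstrass theorem it contains $f_{\bar\Delta}$. Hence there are finitely many constants $c_j$ and $y_j\ge C+3$ such that $|f_\Delta(v)-\sum_jc_j/(y_j-v)|\le\xi/2$ for all $v\le C$ and all large $d$. Since $n\le h^2$,
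\[
\Bigl|x_\theta-z-\sum_jc_j\bigl(M_\q(\theta+y_jh)-\theta-y_jh\bigr)\Bigr|\le\frac{\xi h}2 .
\]
Define $\hat x_\theta$ by substituting the estimates from Step 2, with $\xi'\sum_j|c_j|\le\xi/2$. A union bound over $j$ gives the stated probability. Finally, $x_\theta\le z+n/(\sigma h)\le\theta+(\sigma+1/\sigma)h$, so capping $\hat x_\theta$ at this value does not increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Qup}]
Put $t=1+\eta/2$ and $n=t\nQ$. Let $W=n\Delta^2/d\ge d$ and $g=d/W=g_\star/t$. Then $\bar g<1$, so $\gamma:=\bar\Gamma(\bar g)$ lies in $(0,1/8]$. Also
\begin{equation}\label{eq:budget}
tL=W\Gamma(g_\star)\le W\Gamma(g)=(\gamma+o(1))W .
\end{equation}
The Poisson number of copies exceeds $(1+\eta)\nQ$ with probability $e^{-\Omega(n)}\le e^{-W}$.

Let $\sigma\in(\sqrt{\bar g},1)$ attain the maximum in $\bar\Gamma(\bar g)$. Choose $\xi>0$ with $\gamma-5\xi>\gamma/t$, and then $\beta\in(\sigma,1)$ with $\bar K_{\bar g}(\sigma,\beta)>\gamma-\xi$. Set $\zeta=(1-\beta)e^{-2\eps_0}$, so that $(1+\beta\Delta)(1+\zeta\Delta)\le e^{2\eps}$. Put $C_1=\sigma+1/\sigma$, and choose a constant $C>C_1$ with $(C-C_1)^2\ge2(1+Ce^{2\eps_0})$. Take $\hat x_\theta$ from Proposition~\ref{prop:bulk}.

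Let $b=\max\q\ge n/d$. It suffices to show that the smallest grid point $\theta\ge b$ is accepted and that no grid point with $\theta(1+\beta\Delta)\le b$ is accepted. Indeed, $\hat\theta/(1+\zeta\Delta)$ then lies in $[e^{-2\eps}b,b]$.

Every grid point satisfies $n\le gh^2$ and $\theta\Delta^2\ge W$. If $\max\q'\le\theta$, $|\q'|\le n$ and $u=\theta+\tau h$ with $\tau>0$, then
\[
\frac{M_{\q'}(u)-M_{\q'}(z)}{u-z}=1-\sum_i\frac{q'_i}{(u-q'_i)(z-q'_i)}\ge1-\frac g{\sigma\tau}.
\]
Put $w=\theta+gh/\sigma$ and $b'=\theta+\beta h$. For large $d$ we have $\theta<w<z<b'$, and integration gives
\begin{equation}\label{eq:IJ}
\begin{aligned}
\int_w^z\bigl(M_{\q'}(z)-M_{\q'}(u)\bigr)\frac{\mathrm du}u&\ge\theta\Delta^2K_g(\sigma,0),\\
\int_z^{b'}\bigl(M_{\q'}(u)-M_{\q'}(z)\bigr)\frac{\mathrm du}u&\ge\theta\Delta^2K_g(\sigma,\beta).
\end{aligned}
\end{equation}
Shifting $M_{\q'}(z)$ by $\xi h$ changes either integral by at most $\xi\theta\Delta^2$. We now bound the three ways in which the estimator can fail.

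(i) \emph{The smallest grid point $\theta\ge b$.} Here $x_\theta=M_\q(z)$. By Propositions~\ref{prop:bulk} and~\ref{prop:tails} and by \eqref{eq:IJ}, this point is rejected with probability at most
\[
e^{-W}+\PP_\q[\Lambda_1\ge M_\q(z)-\xi h]\le e^{-W}+e^{-W(K_g(\sigma,0)-\xi)}.
\]

(ii) \emph{Grid points with $\theta(1+\beta\Delta)\le b\le\theta(1+C\Delta)$.} There are at most $1+C/\zeta$ of these. Obtain $\q'$ from $\q\wedge\theta$ by deleting one entry at which $\q$ is maximal. Then $x_\theta=M_{\q'}(z)+\theta/(\sigma h)=M_{\q'}(z)+o(h)$, and $\q$ dominates $(b',\q')$ entrywise after reordering. By (F1), the same two propositions and \eqref{eq:IJ}, each such point is accepted with probability at most
\[
e^{-W}+\PP_{(b',\q')}[\Lambda_1\le M_{\q'}(z)+2\xi h]\le e^{-W}+2e^{-W(K_g(\sigma,\beta)-2\xi)}.
\]
Here we used that $I\ge WK_g(\sigma,0)\to\infty$.

(iii) \emph{Grid points with $\theta(1+C\Delta)<b$.} If there is one, then $b>(1+C\Delta)n/d$. Since $\hat x_\theta\le\theta(1+C_1\Delta)$, accepting any of them forces $\Lambda_1\le b(1+C_1\Delta)/(1+C\Delta)$. As $\Lambda_1$ dominates $\Poi(b)$, this single event has probability at most
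\[
\exp\Bigl(-\frac{b(C-C_1)^2\Delta^2}{2(1+C\Delta)^2}\Bigr)\le e^{-W}.
\]

The total failure probability is $O(e^{-(\gamma-4\xi)W})$, which is $o(\delta)$ by \eqref{eq:budget}.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:Qlow}
Fix $\eta\in(0,1)$. For large $d$, no estimator using $m\le(1-\eta)\nQ$ copies, with any joint measurement, achieves error $\eps$ with failure probability at most $\delta$ for all $d$-dimensional states.
\end{theorem}

For a Poisson mean $n$, we write
\[
a=n/d,\qquad W=a\Delta^2,\qquad g=d/W .
\]
We use different hard instances above the threshold ($\bar g<1$) and below it ($\bar g>1$). For a partition $\lambda$ with at most $d$ rows, put $\ell_i=\lambda_i+d-i$ and $V(\ell)=\prod_{i<j}(\ell_i-\ell_j)$. Both arguments rely on the classical formulas
\begin{equation}\label{eq:dim}
s_\lambda(x)=\frac{\det(x_j^{\ell_i})}{V(x)},\qquad s_\lambda(1^d)=\frac{V(\ell)}{\prod_{j<d}j!},\qquad\omega(\lambda)=\frac{V(\ell)}{\prod_i\ell_i!}.
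\end{equation}
The probability mass function of $\Poi(a)$ is written $\Poi_a$.

Above the threshold, one raised eigenvalue already forces the error exponent $\Gamma$. Let $P_u$ denote $\PP_\q$ for the $d$ rates $\q=(au,a,\dots,a)$.

\begin{proposition}\label{prop:above}
Suppose that $\bar g<1$. For every $\xi>0$ there is a constant $\beta>1$ such that, for large $d$, the two error probabilities of any test between $P_1$ and $P_{1+\beta\Delta}$ sum to at least $\exp(-(\bar\Gamma(\bar g)+\xi)W)$.
\end{proposition}

\begin{proof}
\emph{Step 1: separating the first row.} Put $D=d-1$, $\nu=(\lambda_2,\dots,\lambda_d)$ and $A(\lambda)=\prod_{j\ge2}(\ell_1-\ell_j)$. Define
\[
\kappa_\lambda(u)=u^{-\ell_1}(u-1)^D\,\frac{s_\lambda(u,1^D)}{s_\nu(1^D)}.
\]
We claim that $\kappa_\lambda$ increases from $0$ to $1$ on $[1,\infty)$. It has a zero of order $D$ at $1$, and it tends to $1$ at infinity by the branching rule. Expanding the determinant in \eqref{eq:dim} shows that $(u-1)^Ds_\lambda(u,1^D)$ is a linear combination of $u^{\ell_1},\dots,u^{\ell_d}$. So $\kappa_\lambda'$ is a nonzero combination of at most $D$ powers of $u$. By Descartes' rule of signs, it has at most $D-1$ positive zeros, counted with multiplicity. Its zero at $1$ accounts for all of them, which proves the claim.

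Let $\q'$ consist of $D$ rates equal to $a$. By \eqref{eq:dim}, $\omega(\lambda)=\omega(\nu)A(\lambda)/\ell_1!$ and $s_\lambda(1^d)=s_\nu(1^D)A(\lambda)/D!$. Hence, for $u>1$,
\begin{equation}\label{eq:factor}
P_u(\lambda)=\kappa_\lambda(u)\frac{A(\lambda)}{(a(u-1))^D}\Poi_{au}(\ell_1)\PP_{\q'}(\nu),\qquad
P_1(\lambda)=\frac{A(\lambda)^2}{a^DD!}\Poi_a(\ell_1)\PP_{\q'}(\nu).
\end{equation}

\emph{Step 2: an intermediate law.} By the intermediate value theorem, some $\sigma\in(\sqrt{\bar g},1)$ satisfies $\bar K_{\bar g}(\sigma,0)=\bar K_{\bar g}(\sigma,1)$. This common value is at most $\bar\Gamma(\bar g)$. Choose $\beta>1$ with $\bar K_{\bar g}(\sigma,\beta)<\bar\Gamma(\bar g)+\xi$. Put
\[
r=1+\sigma\Delta,\qquad r'=1+\beta\Delta,\qquad g'=gD/d,\qquad v=1+g'\Delta/\sigma .
\]
For large $d$ we have $1<v<r$. Moreover, $D=a(r-1)(v-1)$ and $M_{\q'}(ar)+D=arv$. By Lemma~\ref{lem:loc} with $h=a\Delta$, there is an event $\mathcal T$ with $P_r(\mathcal T)\to1$ on which $\ell_1=arv+o(a\Delta)$ uniformly. Define
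\[
\psi(u)=\frac{arv}u-a-\frac D{u-1}=a\,\frac{(r-u)(u-v)}{u(u-1)}.
\]
The substitution $u=1+\tau\Delta$ gives $\int_v^r\psi=WK_{g'}(\sigma,0)$ and $\int_r^{r'}\psi=-WK_{g'}(\sigma,\beta)$.

\emph{Step 3: comparison with the two hypotheses.} By \eqref{eq:factor} and the monotonicity of $\kappa_\lambda$, every $\lambda\in\mathcal T$ satisfies
\begin{equation}\label{eq:alt}
\frac{P_{r'}(\lambda)}{P_r(\lambda)}\ge\exp\int_r^{r'}\Bigl(\frac{\ell_1}u-a-\frac D{u-1}\Bigr)\mathrm du=e^{-WK_{g'}(\sigma,\beta)+o(W)}.
\end{equation}
In the ratio $P_r^2/P_1$, the factor $A(\lambda)$ cancels. Using $\kappa_\lambda\le1$ and $\Poi_{ar}^2/\Poi_a=e^{a(r-1)^2}\Poi_{ar^2}$, and summing over $\nu$, we get
\[
\sum_{\lambda\in\mathcal T}\frac{P_r(\lambda)^2}{P_1(\lambda)}\le\frac{e^{a(r-1)^2}D!}{(a(r-1)^2)^D}\,\Pr\bigl[\Poi(ar^2)\le arv+o(a\Delta)\bigr].
\]
Markov's inequality, applied to $(v/r)^{\Poi(ar^2)}$, bounds the last probability by $(r/v)^{arv}e^{ar(v-r)+o(W)}$. Since $W\ge d$, Stirling's formula gives $D!=(D/e)^De^{o(W)}$. Finally, $a(r-1)^2+ar(v-r)-D=-a(r-v)$. Therefore
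\begin{align}
\log\sum_{\lambda\in\mathcal T}\frac{P_r(\lambda)^2}{P_1(\lambda)}
&\le arv\log\frac rv-a(r-v)-D\log\frac{r-1}{v-1}+o(W)\notag\\
&=\int_v^r\psi+o(W)=WK_{g'}(\sigma,0)+o(W).\label{eq:null}
\end{align}

Let $\phi(\lambda)$ be the probability that a given test chooses $P_{r'}$. For large $d$, either $\E_{P_r}[(1-\phi)\mathbf 1_{\mathcal T}]\ge1/3$ or $\E_{P_r}[\phi\mathbf 1_{\mathcal T}]\ge1/3$. In the first case, \eqref{eq:alt} gives $\E_{P_{r'}}[1-\phi]\ge e^{-WK_{g'}(\sigma,\beta)-o(W)}$. In the second case, \eqref{eq:null} and the Cauchy--Schwarz inequality give $\E_{P_1}[\phi]\ge e^{-WK_{g'}(\sigma,0)-o(W)}$. Either bound proves the proposition.
\end{proof}

Below the threshold we need two spectra that are almost indistinguishable. We obtain them by lowering finitely many eigenvalues in each hypothesis so as to mask the raised one. For a finite list $\alpha$ of real numbers, padded with zeros to length $d$, let $\q^\alpha$ have entries $a(1+\alpha_id/\sqrt n)$. Write $\mathsf p_k(\alpha)=\sum_i\alpha_i^k$.

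\begin{proposition}\label{prop:below}
Let $\alpha$ and $\alpha'$ be fixed finite lists in $(-1,1)$. Let $d,n\to\infty$ in such a way that $\q^\alpha$ and $\q^{\alpha'}$ are nonnegative. Then
\[
\limsup\ \bigl\|\PP_{\q^\alpha}-\PP_{\q^{\alpha'}}\bigr\|_1\le\Bigl(\sum_{k\ge1}\frac{(\mathsf p_k(\alpha)-\mathsf p_k(\alpha'))^2}k\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $R_\alpha=\PP_{\q^\alpha}/P_1$. Expectations of functions of $\lambda$ are taken under $P_1$. Let $X=(X_k)_{k\ge1}$ have independent Gaussian entries with mean $0$ and variance $k$. The likelihood ratio of $X+\mathsf p(\alpha)$ with respect to $X$ is
\[
\mathcal R_\alpha=\exp\sum_k\frac{\mathsf p_k(\alpha)X_k-\mathsf p_k(\alpha)^2/2}k .
\]
We will compare $R_\alpha$ with $\mathcal R_\alpha$.

\emph{Step 1: an orthogonal expansion.} The orthonormal Charlier polynomials $\pi_j$ for $\Poi(a)$ satisfy
\[
e^{-at}(1+t)^x=\sum_{j\ge0}\pi_j(x)\frac{(t\sqrt a)^j}{\sqrt{j!}},\qquad
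x\pi_j=\sqrt{a(j+1)}\,\pi_{j+1}+(a+j)\pi_j+\sqrt{aj}\,\pi_{j-1}.
\]
For a partition $\mu$ with at most $d$ rows, let $\Psi_\mu=\det(\pi_{\mu_j+d-j}(\ell_i))$ and $C_\mu=\Psi_\mu/\Psi_\emptyset$. Since $\Psi_\emptyset$ is a multiple of $V(\ell)$, \eqref{eq:dim} shows that $P_1$ is proportional to $\Psi_\emptyset^2\prod_i\Poi_a(\ell_i)$. By the Cauchy--Binet formula, the $C_\mu$ are orthonormal in $L^2(P_1)$.

Put $t_j=\alpha_j\sqrt{d/a}$. By \eqref{eq:dim},
\[
R_\alpha=\mathrm{const}\cdot\frac{\det\bigl(e^{-at_j}(1+t_j)^{\ell_i}\bigr)}{V(t)\,\Psi_\emptyset},
\]
where the constant depends on neither $t$ nor $\lambda$, and repeated $t_j$ are handled by continuity. Expanding by Cauchy--Binet and fixing the constant at $t=0$ gives
\begin{equation}\label{eq:expand}
R_\alpha=\sum_\mu\sqrt{c_\mu}\,s_\mu(\alpha)\,C_\mu,\qquad c_\mu=\prod_j\frac{d^{\mu_j}(d-j)!}{(d-j+\mu_j)!}.
\end{equation}
For fixed $\mu$, we have $c_\mu\to1$. If $\alpha$ has $l$ nonzero entries, only partitions with at most $l$ rows contribute, and these satisfy $c_\mu\le(1-l/d)^{-|\mu|}$. The Cauchy identity $\sum_\mu y^{|\mu|}s_\mu(\alpha)^2=\exp\sum_ky^k\mathsf p_k(\alpha)^2/k$ converges for some $y>1$. So \eqref{eq:expand} converges in $L^2$ for large $d$, and dominated convergence gives
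\begin{equation}\label{eq:second}
\E[R_\alpha^2]\to\exp\sum_k\frac{\mathsf p_k(\alpha)^2}k=\E[\mathcal R_\alpha^2].
\end{equation}

\emph{Step 2: linear statistics.} Let $\mathsf J$ be the matrix of multiplication by $(x-a-d)/\sqrt n$ in the basis $(\pi_j)$. It is symmetric and tridiagonal, with $\mathsf J_{jj}=(j-d)/\sqrt n$ and $\mathsf J_{j,j+1}=\sqrt{(j+1)/d}$. Let $T_k$ be the polynomial defined by $T_k(y+y^{-1})=y^k+y^{-k}$. Near index $d$, the entries of $\mathsf J$ converge to those of the shift plus its inverse. Hence, for $k\ge1$,
\begin{equation}\label{eq:jacobi}
T_k(\mathsf J)_{d+i,d+j}\to\mathbf 1_{\{|i-j|=k\}}\qquad\text{for all fixed }i,j\in\mathbb Z .
\end{equation}
Define
\[
Y_k=\sum_{i=1}^dT_k\Bigl(\frac{\ell_i-a-d}{\sqrt n}\Bigr)-\sum_{j=0}^{d-1}T_k(\mathsf J)_{jj}.
\]

Fix $\mu$. Multiplying $\Psi_\mu$ by the first sum applies $T_k(\mathsf J)$ to one column at a time. This replaces one index $\mu_j+d-j$ by an index at distance at most $k$, and terms with a repeated index vanish. A surviving replacement that changes the index therefore takes place within distance $|\mu|+k$ of $d$. The replacements that keep the index cancel against the second sum, apart from a bounded number of diagonal entries near $d$.

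By \eqref{eq:jacobi}, what remains in the limit is to raise or lower one index by exactly $k$, with the sign of the permutation that sorts the indices. By the Murnaghan--Nakayama rule, raising describes multiplication of $s_\mu$ by $\mathsf p_k$. Lowering describes the adjoint operator, which is $k\,\partial/\partial\mathsf p_k$. Writing $\mathcal A_k=\mathsf p_k+k\,\partial/\partial\mathsf p_k$, we conclude that
\[
Y_kC_\mu=\sum_{|\nu|\le|\mu|+k}\bigl(\langle\mathcal A_ks_\mu,s_\nu\rangle+o(1)\bigr)C_\nu ,
\]
where $\langle\cdot,\cdot\rangle$ is the inner product in which the Schur functions are orthonormal.

The operators $\mathcal A_k$ commute. Let $Q$ be a fixed polynomial in finitely many variables. Gaussian integration by parts and induction on the degree give $Q(\mathcal A)1=\E[Q(\mathsf p+X)]$. Iterating the last display and pairing with \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:mom}
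\E[R_\alpha Q(Y)]\to\E[Q(\mathsf p(\alpha)+X)]=\E[\mathcal R_\alpha Q(X)].
\end{equation}

\emph{Step 3: passing to the limit.} Taking $\alpha$ empty in \eqref{eq:mom} shows that all joint moments of $Y$ converge to those of $X$. By the method of moments and uniform integrability, $\E|Q(Y)|\to\E|Q(X)|$ for every polynomial $Q$. By \eqref{eq:second} and \eqref{eq:mom}, also $\|R_\alpha-Q(Y)\|_2\to\|\mathcal R_\alpha-Q(X)\|_2$. For any polynomials $Q$ and $Q'$, it follows that
\[
\limsup\E|R_\alpha-R_{\alpha'}|\le\|\mathcal R_\alpha-Q(X)\|_2+\E|Q(X)-Q'(X)|+\|\mathcal R_{\alpha'}-Q'(X)\|_2 .
\]
Polynomials are dense in the Gaussian $L^2$ space, so the left side is at most $\E|\mathcal R_\alpha-\mathcal R_{\alpha'}|$. Pinsker's inequality for the two Gaussian shifts gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Qlow}]
Suppose that such an estimator exists. Fix $t\in(1-\eta,1)$ different from the limit of $g_\star$, and let $n=t\nQ$. Then $g=g_\star/t$ has a finite limit $\bar g\ne1$. Also $W\to\infty$ and $n=\Omega(dL)$.

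We first turn the estimator into a test. Let $\q$ and $\q'$ be vectors of $d$ rates, each with total $(1+o(1))n$, whose normalizations differ in min-entropy by more than $2\eps$. Given a diagram $\lambda$ with $N=|\lambda|\ge m$, prepare the state $\Pi_\lambda/\tr\Pi_\lambda$ and run the estimator on its first $m$ registers. If $\lambda\sim\PP_\q$, then conditionally on $N$, Schur's lemma identifies the prepared state as the Haar average of $(U\rho U^\dagger)^{\otimes N}$, where $\rho$ has spectrum $\q/|\q|$. The same holds for $\q'$. We thus obtain a test between $\PP_\q$ and $\PP_{\q'}$ whose error probabilities sum to at most
\begin{equation}\label{eq:Qtest}
2\delta+e^{-\Omega(n)}=(2+o(1))\delta .
\end{equation}

\emph{Case $\bar g<1$.} Let $\gamma=\bar\Gamma(\bar g)>0$ and choose $\xi>0$ with $\gamma+\xi<\gamma/t$. The two hypotheses in Proposition~\ref{prop:above} differ in min-entropy by $\log\frac{1+\beta\Delta}{1+\beta\Delta/d}>2\eps$. Comparing that proposition with \eqref{eq:Qtest} gives $L\le(\gamma+\xi)W+O(1)$. But $tL=W\Gamma(g_\star)\ge W\Gamma(g)=(\gamma+o(1))W$, a contradiction.

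\emph{Case $\bar g>1$.} Fix $x_0\in(\bar g^{-1/2},1)$. Since $d/\sqrt n=\Delta\sqrt g$ is bounded, there is a constant $c\in(0,1)$ with $cd/\sqrt n\le1$. For $|x|<1$, let $\Phi(x)$ be the square-summable sequence $(x^k/\sqrt k)_{k\ge1}$. Let $\mathcal G$ be the norm closure of the additive group generated by the vectors $\Phi(x)$ with $x\in(-c,0)$.

We claim that $\mathcal G$ contains every square-summable real sequence. For $x\in(-c,0)$ and $y\in\mathbb R$, it contains
\[
\lim_{j\to\infty}j\bigl(\Phi(x+y/j)-\Phi(x)\bigr)=y\,\Phi'(x).
\]
Hence it contains the closed linear span of these derivatives. If $(e_k)$ is orthogonal to that span, then the power series $\sum_ke_k\sqrt k\,x^{k-1}$ vanishes on an interval, so every $e_k$ is $0$. This proves the claim.

In particular $\Phi(x_0)\in\mathcal G$. So there are fixed finite lists $\alpha$ and $\alpha''$ in $(-c,0)$ such that
\[
\Bigl\|\Phi(x_0)+\sum_i\Phi(\alpha''_i)-\sum_i\Phi(\alpha_i)\Bigr\|_2\le1-2\delta_0 .
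\]
Let $\alpha'=(x_0,\alpha'')$. The vectors $\q^\alpha$ and $\q^{\alpha'}$ are nonnegative, and both have total $n(1+O(\Delta/d))$. Their largest entries are $a$ and $a(1+x_0\sqrt g\,\Delta)$. Since $x_0\sqrt{\bar g}>1$, their normalizations differ in min-entropy by more than $2\eps$ for large $d$. By Proposition~\ref{prop:below}, the error probabilities of any test between them sum to at least
\[
1-\tfrac12(1-2\delta_0)-o(1)=\tfrac12+\delta_0-o(1).
\]
This contradicts \eqref{eq:Qtest}, because $\delta\le\delta_0<1/2$.
\end{proof}

Theorems~\ref{thm:Qup} and~\ref{thm:Qlow} together prove Theorem~\ref{thm:Q}.

\begin{thebibliography}{Wan26b}

\bibitem[AK26]{AK26} A. Adibi and P. Krysta. Tight sample bounds for R\'enyi and min-entropy estimation. arXiv:2607.16966, 2026.

\bibitem[AW15]{AW15} E. Arias-Castro and M. Wang. The sparse Poisson means model. arXiv:1505.01247, 2015.

\bibitem[BBP05]{BBP05} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability}, 33(5):1643--1697, 2005.

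\bibitem[BD17]{BD17} J. Breuer and M. Duits. Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients. \emph{Journal of the AMS}, 30(1):27--66, 2017.

\bibitem[BLM00]{BLM00} S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. \emph{Random Structures \& Algorithms}, 16(3):277--292, 2000.

\bibitem[BR00]{BR00} J. Baik and E. M. Rains. Limiting distributions for a polynuclear growth model with external sources. \emph{Journal of Statistical Physics}, 100:523--541, 2000.

\bibitem[CHW07]{CHW07} A. M. Childs, A. W. Harrow, and P. Wocjan. Weak Fourier--Schur sampling, the hidden subgroup problem, and the quantum collision problem. In \emph{STACS}, pages 598--609, 2007.

\bibitem[EGO22]{EGO22} E. Emrah, N. Georgiou, and J. Ortmann. Coupling derivation of optimal-order central moment bounds in exponential last-passage percolation. arXiv:2204.06613, 2022.

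\bibitem[EJS20]{EJS20} E. Emrah, C. Janjigian, and T. Sepp\"al\"ainen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285, 2020.

\bibitem[Gre74]{Gre74} C. Greene. An extension of Schensted's theorem. \emph{Advances in Mathematics}, 14(2):254--265, 1974.

\bibitem[ILL89]{ILL89} R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In \emph{STOC}, pages 12--24, 1989.

\bibitem[Joh01]{Joh01} K. Johansson. Discrete orthogonal polynomial ensembles and the Plancherel measure. \emph{Annals of Mathematics}, 153(1):259--296, 2001.

\bibitem[KCG24]{KCG24} S. Kotekal, J. Chhor, and C. Gao. Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871, 2024.

\bibitem[Mac95]{Mac95} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Second edition, Oxford University Press, 1995.

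\bibitem[M\'el10]{Mel10} P.-L. M\'eliot. Kerov's central limit theorem for Schur--Weyl measures of parameter $1/2$. arXiv:1009.4034, 2010.

\bibitem[MK01]{MK01} F. Morikoshi and M. Koashi. Deterministic entanglement concentration. \emph{Physical Review A}, 64(2):022316, 2001.

\bibitem[OMH13]{OMH13} A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics}, 41(3):1204--1231, 2013.

\bibitem[OW17]{OW17} R. O'Donnell and J. Wright. Efficient quantum tomography II. In \emph{STOC}, pages 962--974, 2017.

\bibitem[OW21]{OW21} R. O'Donnell and J. Wright. Quantum spectrum testing. \emph{Communications in Mathematical Physics}, 387(1):1--75, 2021.

\bibitem[Rai00]{Rai00} E. M. Rains. A mean identity for longest increasing subsequence problems. arXiv:math/0004082, 2000.

\bibitem[TBK+18]{TBK18} M. S. Turan, E. Barker, J. Kelsey, K. McKay, M. L. Baish, and M. Boyle. Recommendation for the entropy sources used for random bit generation. NIST Special Publication 800-90B, 2018.

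\bibitem[Wan26a]{Wan26a} Q. Wang. Optimal min-entropy estimation with high probability. arXiv:2611.23116, 2026.

\bibitem[Wan26b]{Wan26b} Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

\bibitem[WY16]{WY16} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6):3702--3720, 2016.

\bibitem[WZ25]{WZ25} Q. Wang and Z. Zhang. Time-efficient quantum entropy estimator via samplizer. \emph{IEEE Transactions on Information Theory}, 71(12):9569--9599, 2025.

\end{thebibliography}

\end{document}
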